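# Polylogarithmic-Time Solution of the Discrete Stokes System on Incommensurate Pillar Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microfluidic device with $m$ pillars across gives a Stokes system with at least $m^2$ unknowns, and even an optimally preconditioned iteration visits all of them. We prove that a number of arithmetic operations polylogarithmic in $m$ and $1/\eta$ suffices to build a data structure that returns any nodal value of the Taylor–Hood solution with error at most $\eta$, again at polylogarithmic cost. The container is a convex polygon or a prism over one, with no-slip walls and a mesh generated by a local rule. The pillars are uniformly separated polygons attached to a lattice of arbitrary orientation and row shift. Their shapes and the body force are analytic functions of a fixed number of phases with arbitrary frequencies. No rationality or Diophantine condition is imposed, no two cells need be congruent, and there is no homogenization error.

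The proof rests on a De Giorgi–Nash estimate for the pressure in non-periodic arrays with uniform pores. It implies that a force-free flow is determined, up to an exponentially small error, by its values on a very coarse grid. Euclid's algorithm then reduces the device, at each length scale, to polylogarithmically many local problems that depend holomorphically on parameters.

**Keywords:** Stokes equations; perforated domains; sublinear algorithms; large-scale regularity.

## 1. Introduction

A deterministic lateral displacement (DLD) sorter works because its pillar lattice is tilted against the channel walls [5]. Its designer needs the flow inside particular gaps, but that flow depends on the whole device. With $m$ pillars across, the discrete Stokes problem has of order $m^d$ unknowns, where $d\in\{2,3\}$.

The inf-sup constant of this problem is of order $m^{-1}$ [2]. Xin, Xie, Zhang, Gong and Xu [1] showed that stability is uniform in a pressure norm of type $L^2+H^1$, and derived a preconditioner that is robust in $m$. Related norms cover slender channels [4] and variable gaps [3]. These results aim at a cost proportional to $m^d$. The device, however, is specified by a few real numbers. We ask whether the cost has to grow like a power of $m$ at all.

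The obstacle is the tilt. For an irrational row shift, every column meets the wall differently. In periodic homogenization, boundary layers at such walls are controlled under Diophantine conditions [6], and without them they can decay arbitrarily slowly [7]. Dyadic compression does not remove the problem: a quadtree or quantized tensor train of the pillar positions alone can have size $\sqrt m$ or more (Remark 1).

Our main result is that the cost is nevertheless polylogarithmic. Let $h$ be the mesh size relative to the pitch, let $\eta$ be the tolerance, and put

$$L\asymp \log m\,\log(m/h)+\log(1/\eta).$$

Suppose that the container is a convex polygon or a prism over one, and that the pillars are uniformly separated. Suppose also that their shapes and the force depend analytically on $n$ phases. Then

$$O\big(h^{-3d}L^{3(d+n+1)}\log^{n+3}m\big)$$

operations produce a representation of the discrete no-slip solution that is accurate to $\eta$ at every node, including those at walls and corners. The bound is uniform in the row shift, the lattice orientation and the frequencies. It is an asymptotic statement in exact arithmetic. The exponents are large, and we make no claim about practical running times.

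The proof compares distant parts of the device. Two windows of size $R$ generally have different meshes. After a translation, however, they often have the same connectivity and differ only by a small shift of the wall and of the phases. The pressure norm of [1] makes the solution holomorphic in these shifts on a disc independent of $m$. The translations respect no common grid, so we glue local solutions through point samples. A Hölder estimate for the pressure shows that $O(L^d)$ sampled cells per window suffice.

The closest earlier complexity results concern scalar problems. Matache, Babuška and Schwab [8] obtain exponential convergence uniformly in the period on the whole space. Kazeev, Oseledets, Rakhuba and Schwab [9] prove polylogarithmic tensor rank bounds for the homogenization limit on a cube with dyadic periods. Tensor solvers for resolved microstructures have polylogarithmic cost per iteration provided their ranks stay bounded [10]. Lattice boundary methods reduce the work to the size of the boundary [11]. We know of no earlier polylogarithmic bound for a resolved problem with incommensurate walls.

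Several ideas are borrowed. Low-dimensional approximation of local solution spaces goes back to [12, 13], and exponential localization by coarse constraints to [14, 15]. Our regularity proof uses the compactness method of Avellaneda and Lin [16], which Shen [17] applied to periodic Stokes flow. Reusing computations on repeated blocks is Gosper's idea [18]. Pointers to unaligned copies near a few marked positions are the string attractors of Kempa and Prezza [19]; see [20] for Sturmian words.

The paper makes three contributions.

1. **Regularity and screening without periodicity.** Theorems 2 and 3 hold on every mesh with uniform pores in a convex container.
2. **A solver whose cost follows the description of the geometry.** Theorem 6 solves the system on such meshes at polylogarithmic cost per distinct window, where windows are identified up to small holomorphic deformations.
3. **Short descriptions of incommensurate arrays.** Proposition 11 supplies polylogarithmically many windows, which proves Theorem 1.

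Section 2 fixes the setting and states the main theorem. Sections 3, 4 and 5 establish the three contributions in turn, and Section 6 concludes.

## 2. Mathematical Description of the Problem

**Notation.** The unit of length is comparable to the pitch. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. We set $B_r(x)=\{y:|y-x|\le r\}$ and $\Lambda_R(z)=B_R(z)\cap\mathbb Z^d$. The constants $c,C$ never depend on $m,h,\eta$ or on the integer $L\ge2$. Polynomial losses will be harmless, so we write

$$a\lesssim b\quad\text{for}\quad a\le (mL/h)^C\,b .$$

### 2.1. Geometric configuration

**Container and lattice.** Fix a convex polygon $\hat\Omega$, an integer $n\ge1$ and a constant $C_0$. The cross-section $\Omega_{xy}$ is a translate of $m\hat\Omega$. Let $\lambda_e$ be the signed distance to the line of its $e$-th side, positive inside. For $d=2$ the container is $\Omega=\Omega_{xy}$. For $d=3$ it is the prism over $\Omega_{xy}$, of height between $m/C_0$ and $C_0m$, divided into equal layers of thickness between $1/2$ and $1$.

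The lattice is $E\mathbb Z^2$, where $|E^{-1}|\le C_0$ and the cell $Y=E(-\frac12,\frac12)^2$ has diameter at most $1/4$. For $d=3$ we extend $E$ diagonally by the layer thickness. As in [1], the cell $Ez+Y$ is *active* if its closure lies in $\Omega_{xy}$.

**Pillars and force.** We assume the following.

- **(G1)** The plane has an $E\mathbb Z^2$-periodic triangulation that resolves the cells, with inradii at least $1/C_0$. Two closed simple polygons $T,T'$, with $T\subset\operatorname{int}T'$ and $T'\subset Y$, are unions of its triangles.
- **(G2)** For $\omega\in\mathbb T^n=\mathbb R^n/\mathbb Z^n$, the map $\Xi_\omega:T'\to T'$ is affine on each triangle, $C_0$-bi-Lipschitz, and the identity on $\partial T'$.
- **(G3)** The vertex values of $\Xi_\omega$, and a function $\hat f:\mathbb T^n\to\mathbb R^d$, extend holomorphically to $|\operatorname{Im}\omega|\le1/C_0$ and are bounded there by $C_0$.

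Choose any $\omega_0\in\mathbb T^n$ and any real $n\times2$ matrix $\Theta$ with $|\Theta|\le C_0$. The phase at $x$ is $\omega(x)=\omega_0+\Theta(x_1,x_2)^\top$. The active cell $z$ contains the pillar $Ez+\Xi_{\omega(Ez)}(T)$, extruded if $d=3$. The fluid domain $\Omega_m$ is the container minus the pillars, and the force is $f(x)=\hat f(\omega(x))$.

A rectangle, a sheared lattice and $\Xi_\omega=\mathrm{id}$ give the DLD geometry of [1], with polygonal pillars. Frequencies of order $1/m$ give graded arrays, and irrational frequencies of order one give quasiperiodic arrays.

**Mesh.** We fit the periodic triangulation to the walls by snapping and cutting, as in [21]. Fix small constants $\beta_1\gg\beta_2\gg\cdots$, one for each side. Start from the triangles within distance $1$ of $\Omega_{xy}$, and for $e=1,2,\dots$ do the following.

1. Move each vertex with $-\beta_e<\lambda_e\le\beta_e$ onto the line $\lambda_e=0$. Move it orthogonally, or along an earlier wall if it lies on one.
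2. Cut the elements along this line and discard the outer pieces.

After step 1, each vertex lies on the line or at distance at least $\beta_e$ from it. The pieces are therefore convex polygons with edge lengths at least $c$ and angles in $[c,\pi-c]$. The next, much smaller, snap preserves these properties. The copies of $T'$ in active cells are untouched.

Now apply $\Xi_{\omega(Ez)}$ in each active cell, delete the pillars, and extrude by layers if $d=3$. Take the barycentric subdivision, using vertex averages, and refine it uniformly to size $h\le1$. A last barycentric subdivision gives every simplex an interior vertex.

### 2.2. The discrete Stokes problem and the main theorem

Let $V_h$ consist of the continuous piecewise quadratic velocities that vanish on $\partial\Omega_m$, extended by zero. Let $Q_h$ consist of the continuous piecewise linear pressures, including constants. We seek $(\mathbf u,p)\in V_h\times Q_h$ with

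$$(\nabla\mathbf u,\nabla\mathbf v)-(p,\nabla\cdot\mathbf v)=(f,\mathbf v),\qquad (q,\nabla\cdot\mathbf u)=0\qquad\forall(\mathbf v,q)\in V_h\times Q_h. \tag{1}$$

The load is computed by a fixed quadrature rule. In the nodal basis, (1) reads $\mathcal Aw=F$. Its solution is unique up to a constant pressure.

An *operation* is an exact arithmetic operation, a comparison, an elementary function, the integer part of a number of size $O(m)$, or an evaluation of the data in (G3).

**Theorem 1.** *Assume (G1)–(G3), and use the mesh of Section 2.1. Let $m\ge C$, $0<\eta<1/2$, and*

$$L=\big\lceil C_*\big(\log m\,\log(m/h)+\log(1/\eta)\big)\big\rceil,\qquad N=h^{-d}L^{d+n+1}.$$

*A deterministic algorithm builds, in $CN^3\log^{n+3}m$ operations, a representation of a vector $\hat w$ such that $|\hat w-w|\le\eta$ for a solution $w$ of (1). Any entry of $\hat w$ can then be evaluated in $CN^2\log m$ operations. The constants $C,C_*$ depend only on $d,n,C_0$ and $\hat\Omega$.*

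### 2.3. Meshes with uniform pores

The analysis needs much less structure than Section 2.1 provides. Let $\Omega$ be convex, with diameter at most $C_1m$ and inradius at least $m/C_1$. Consider a conforming simplicial mesh of a polyhedral domain $\Omega_m\subset\Omega$, with shape constant $C_1$ and diameters in $[h/C_1,1]$. We call it *admissible* if, for all $x\in\overline\Omega$, $\mathbf v\in V_h$ and $q\in Q_h$:

- **(P1)** $\operatorname{vol}(\Omega_m\cap B_1(x))\ge1/C_1$.
- **(P2)** $\|\mathbf v\|_{L^2(B_1(x))}\le C_1\|\nabla\mathbf v\|_{L^2(B_{C_1}(x))}$.
- **(P3)** There is $\mathbf v_x\in V_h$, supported in $B_{C_1}(x)$, with $\|\nabla\mathbf v_x\|_{L^2}\le1$ and
$$\inf_{a\in\mathbb R}\|q-a\|_{L^2(\Omega_m\cap B_3(x))}\le C_1(q,\nabla\cdot\mathbf v_x).$$

Each unknown has a *label* $z\in\mathbb Z^d$ such that its node is within $C_1$ of $Ez$, where $|E^{\pm1}|\le C_1$. We write $w(z)$ for the entries with label $z$. There are at most $Ch^{-d}$ of them, and possibly none. The corresponding matrix blocks are $\mathcal A_{z,y}$.

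## 3. Screening in the Perforated Domain

Throughout this section the mesh is admissible, and constants depend only on $d$ and $C_1$.

### 3.1. The two estimates

Fix a Lipschitz function $0\le\zeta\le1$ that equals $1$ on $B_1(0)$ and is supported in $B_2(0)$. By (P1), the local average

$$\tilde q(x)=\frac{\int_{\Omega_m}\zeta(x-y)q(y)\,dy}{\int_{\Omega_m}\zeta(x-y)\,dy}$$

is defined on all of $\overline\Omega$. Fix an integer $\ell\le C$ such that $\mathcal A_{z,y}=0$ for $|z-y|>\ell$, and such that $\tilde p(Ez)$ involves only labels in $\Lambda_\ell(z)$.

We call $w=(\mathbf u,p)$ *force-free* in a set if the entries of $\mathcal Aw$ vanish at all nodes in that set. Its scaled energy is

$$\mathcal M_R(x)=R^{1-d/2}\|\nabla\mathbf u\|_{L^2(B_R(x))}.$$

**Theorem 2 (Hölder estimate).** *There is $\alpha\in(0,1)$ with the following property. If $x\in\overline\Omega$, $C\le R\le m$, and $(\mathbf u,p)$ is force-free in $B_R(x)$, then*

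$$\mathcal M_r(x)+\operatorname*{osc}_{\Omega\cap B_r(x)}\tilde p\le C(r/R)^\alpha\mathcal M_R(x),\qquad 1\le r\le R/2 .$$

For an integer $R\ge\ell$, define the sampling distance and the sample labels by

$$H=\max\Big\{1,\Big\lfloor\frac{\min(R,m)}{C_2L}\Big\rfloor\Big\},\qquad Z_R=H\mathbb Z^d+\Lambda_\ell(0),$$

where $C_2$ is a large constant. If $R\le Cm$, a box $\Lambda_{9R}(z)$ contains $O(L^d)$ sample labels.

**Theorem 3 (Screening).** *Every vector $w$ defined on $\Lambda_R(z)$ satisfies*

$$|w(z)|\lesssim\max_{Z_R\cap\Lambda_R(z)}|w|+\max_{\Lambda_{R-\ell}(z)}|\mathcal Aw|+2^{-L}\max_{\Lambda_R(z)}|w|. \tag{2}$$

**Roadmap of the proof.** We first localize the pressure norm of [1] and derive an approximate energy identity. Together they show that every large-scale limit of force-free flows solves a scalar elliptic equation. The De Giorgi–Nash theorem then gives Theorem 2. Finally, a Hölder continuous pressure that is small on a grid is small between the grid points, and the energy identity turns this into geometric decay.

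### 3.2. The local pressure norm

Put $\|q\|_+^2=\|q-\tilde q\|^2_{L^2(\Omega_m)}+\|\nabla\tilde q\|^2_{L^2(\Omega)}$. The next lemma is the norm equivalence of [1] in non-periodic form. Its proof is the localization argument of [3, 4].

**Lemma 4.** *The matrix $\mathcal A$ maps $V_h\times Q_h/\mathbb R$, normed by $\|\nabla\mathbf v\|_{L^2}+\|q\|_+$, isomorphically onto its dual, with uniform bounds. In particular, if the pressure entries of $F$ sum to zero, then $\mathcal Aw=F$ has a solution with $|w|\lesssim|F|$.*

*Proof.* Averaging reproduces constants, so (P1) gives

$$\|q-\tilde q\|_{L^2(\Omega_m\cap B_1(x))}+\|\nabla\tilde q\|_{L^\infty(\Omega\cap B_1(x))}\le C\inf_a\|q-a\|_{L^2(\Omega_m\cap B_3(x))}. \tag{3}$$

Take a maximal $1$-separated set $\{x_i\}\subset\overline\Omega$, and let $a_i$ be the infimum in (3) at $x_i$. By (P3) and bounded overlap, $\mathbf v=\sum a_i\mathbf v_{x_i}$ satisfies

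$$(q,\nabla\cdot\mathbf v)\ge c\sum a_i^2,\qquad\|\nabla\mathbf v\|^2_{L^2}\le C\sum a_i^2 .$$

Since $\|q\|_+^2\le C\sum a_i^2$, the inf-sup condition follows. Continuity follows from (P2) and

$$(q,\nabla\cdot\mathbf v)=(q-\tilde q,\nabla\cdot\mathbf v)-(\nabla\tilde q,\mathbf v),\qquad \mathbf v\in H^1_0(\Omega_m)^d. \tag{4}$$

Brezzi's theorem [22] gives the first claim. For the second, Poincaré's inequality on $\Omega$ and inverse estimates compare these norms with the nodal maximum norm, up to powers of $m/h$. ∎

If $(\mathbf u,p)$ is force-free in $B_{C_1}(x)$, then (P2), (P3), (3) and the momentum equation give

$$\|\mathbf u\|_{L^2(B_1(x))}+\|p-\tilde p\|_{L^2(\Omega_m\cap B_1(x))}+\|\nabla\tilde p\|_{L^\infty(\Omega\cap B_1(x))}\le C\|\nabla\mathbf u\|_{L^2(B_{C_1}(x))}. \tag{5}$$

**Lemma 5 (Energy identity).** *Let $(\mathbf u,p)$ be force-free in $B_R(x)$, with $R\ge C$. Let $\phi=\psi((\cdot-x)/R)$, where $\psi$ is smooth and supported in the interior of $B_{1/2}(0)$. Put $\mathcal E=\|\nabla\mathbf u\|_{L^2(B_R(x))}$ and $\mathcal P=\|\tilde p\|_{L^2(\Omega\cap B_{2R/3}(x))}$. Then*

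$$\Big|\int\mathbf u\cdot\nabla\phi\Big|\le C_\psi R^{d/2-2}\mathcal E, \tag{6}$$

$$\Big|\int\phi\,\nabla\mathbf u:\nabla\mathbf u-\int\tilde p\,\mathbf u\cdot\nabla\phi\Big|\le C_\psi R^{-1}\mathcal E\,(\mathcal E+R^{-1}\mathcal P). \tag{7}$$

*Proof.* Let $\Pi_1,\Pi_2$ be the nodal interpolants of degrees one and two. Testing incompressibility with $\Pi_1\phi$ gives $\int\mathbf u\cdot\nabla\phi=(\Pi_1\phi-\phi,\nabla\cdot\mathbf u)$. Since $|\Pi_1\phi-\phi|\le C_\psi R^{-2}$, this proves (6).

By (5), the $L^2$ norms of $\mathbf u$, $p-\tilde p$ and $\nabla\tilde p$ over $B_{2R/3}(x)$ are at most $C\mathcal E$. Write $\Pi_2(\phi\mathbf u)=\phi\mathbf u+\mathbf r$. On a simplex $K$, let $\phi_K$ be a value of $\phi$. Then $\mathbf r=(\Pi_2-1)((\phi-\phi_K)\mathbf u)$, and inverse estimates give

$$\|\mathbf r\|_{H^1(K)}\le C_\psi R^{-1}\|\mathbf u\|_{L^2(K)}.$$

Test the momentum equation with $\phi\mathbf u+\mathbf r$, and apply (4) to $(p,\nabla\cdot\mathbf r)$. This yields

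$$\int\phi\,\nabla\mathbf u:\nabla\mathbf u=\int\tilde p\,\mathbf u\cdot\nabla\phi+(\phi p,\nabla\cdot\mathbf u)+O(C_\psi R^{-1}\mathcal E^2).$$

Incompressibility lets us replace $\phi p$ by $(1-\Pi_1)(\phi p)$. With $p_K$ the mean of $\tilde p$ on $K$,

$$(1-\Pi_1)(\phi p)=(1-\Pi_1)\big((\phi-\phi_K)(p-p_K)\big)+p_K(1-\Pi_1)\phi .$$

Also $\|p-p_K\|_{L^2(K)}\le\|p-\tilde p\|_{L^2(K)}+C\|\nabla\tilde p\|_{L^2(K)}$. The two terms therefore have total $L^2$ norms at most $C_\psi R^{-1}\mathcal E$ and $C_\psi R^{-2}\mathcal P$. This proves (7). ∎

### 3.3. Proof of the Hölder estimate

We use the De Giorgi–Nash theorem in the following form. Let $G\subset B_{1/2}(0)$ be convex, with inradius at least $c$ and $0\in\overline G$. Let $\mathsf a$ be a measurable, bounded, uniformly elliptic matrix field. Suppose that $P\in H^1(G)$ satisfies $\int_G\mathsf a\nabla P\cdot\nabla\psi=0$ for all $\psi$ as in Lemma 5. Then, for some $\alpha>0$,

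$$\int_{G\cap B_\theta(0)}|\nabla P|_2^2\le C\theta^{d-2+4\alpha}\int_G|\nabla P|_2^2,\qquad\theta\le\tfrac14 . \tag{8}$$

The constants depend only on $d$, $c$ and the ellipticity bounds. This follows from [23, Theorem 8.22] and Caccioppoli's inequality, after bi-Lipschitz flattening of the boundary and even reflection.

*Proof of Theorem 2.* We claim that there are constants $\theta\le1/4$ and $R'$ such that

$$\mathcal M_{\theta R}(x)\le\theta^\alpha\mathcal M_R(x)\qquad\text{whenever }R'\le R\le m. \tag{9}$$

The value of $\theta$ is fixed below. If no $R'$ works, there are admissible meshes and force-free flows that violate (9), with $R_i\to\infty$. Normalize them so that $x=0$ and $\mathcal M_{R_i}(0)=1$, and so that $\tilde p_i$ has mean zero on $\Omega_i\cap B_{2R_i/3}(0)$. Poincaré's inequality and (5) then give $\mathcal P\le CR_i\mathcal E$. Set

$$P_i(y)=\tilde p_i(R_iy),\qquad U_i(y)=R_i\mathbf u_i(R_iy),\qquad d\mu_i=R_i^2|\nabla\mathbf u_i|_2^2(R_iy)\,dy .$$

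The convex sets $G_i=B_{1/2}(0)\cap R_i^{-1}\Omega_i$ have inradius at least $c$, because $R_i\le m_i$. They are therefore uniformly Lipschitz. By (5), the $U_i$ are bounded in $L^2(B_{1/2})$, and the $P_i$ have extensions from $G_i$ that are bounded in $H^1(B_{1/2})$.

Pass to a subsequence such that $G_i\to G$ in the Hausdorff sense, $U_i\rightharpoonup U$ and $\mu_i\rightharpoonup\mu$. We may also assume that $P_i\to P$ weakly in $H^1$ and strongly in $L^2$. Clearly $U=0$ outside $G$.

After rescaling, the errors in (6) and (7) are $O(1/R_i)$. Hence $\nabla\cdot U=0$ in the open cube, and

$$\int\psi\,d\mu=\int P\,U\cdot\nabla\psi=-\int\psi\,U\cdot\nabla P .$$

For $\psi\ge0$, summing (5) with the weight $\psi$ and using lower semicontinuity gives

$$\int_G\psi\,(|U|_2^2+|\nabla P|_2^2)\le C\int\psi\,d\mu .$$

Consequently $d\mu=-U\cdot\nabla P\,dy$ in the open cube, and

$$|U|_2^2+|\nabla P|_2^2\le-C\,U\cdot\nabla P\qquad\text{a.e. in }G. \tag{10}$$

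Where $\nabla P\ne0$, define

$$\mathsf a=I-\frac{\nabla P\otimes\nabla P}{|\nabla P|_2^2}+\frac{U\otimes U}{-U\cdot\nabla P},$$

and put $\mathsf a=I$ elsewhere. Then $U=-\mathsf a\nabla P$. By (10), the vectors $-U$ and $\nabla P$ have comparable lengths and form an angle at most $\pi/2-c$. Thus $\mathsf a$ is bounded and uniformly elliptic, with constants independent of the sequence and of $\theta$.

Now (8) and (10) give

$$\theta^{d-2+2\alpha}\le\limsup\mu_i(B_\theta)\le\mu(B_\theta)\le C\theta^{d-2+4\alpha}.$$

Fixing $\theta$ with $C\theta^{2\alpha}<1$ gives a contradiction, which proves (9).

Iterating (9) proves the bound on $\mathcal M_r$. Apply that bound at points $y\in\overline\Omega\cap B_{R/2}(x)$ and use (5). We obtain

$$\|\nabla\tilde p\|_{L^2(\Omega\cap B_t(y))}\le Ct^{d/2-1}(t/R)^\alpha\mathcal M_R(x),\qquad0<t\le R/4,$$

where the case $t<1$ uses the $L^\infty$ term in (5). The sets $\Omega\cap B_t(y)$ are convex and have volume at least $ct^d$. Poincaré's inequality and telescoping of their means over dyadic $t$ give the oscillation bound. ∎

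### 3.4. Proof of the screening estimate

*Proof of Theorem 3.* If $H=1$, then $z\in Z_R$ and there is nothing to prove. Assume $H\ge2$, and extend $w$ by zero.

We first remove the residual. Let $F'$ equal $\mathcal Aw$ on $\Lambda_{R-\ell}(z)$ and vanish elsewhere, except for one outside pressure entry chosen so that the pressure entries sum to zero. If no pressure label lies outside, that sum is already zero. Subtract from $w$ the solution with load $F'$ given by Lemma 4. Its size is bounded by the second term of (2). We may therefore assume that $\mathcal Aw=0$ on $\Lambda_{R-\ell}(z)$.

Let $x_0$ be a node with label $z$, and put $\rho=\kappa H$, where $\kappa$ is a large constant. Choose $C_2$ large compared with $\kappa$. Then $\rho\le m$, and all nodes in $B_{6L\rho}(x_0)$ have labels in $\Lambda_{R-\ell}(z)$. Let $p_*$ be the largest value of $|\tilde p|$ on the grid $E(H\mathbb Z^d)\cap\Omega\cap B_{5L\rho}(x_0)$.

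By convexity, every $y\in\overline\Omega$ is within $CH$ of a grid point in $\Omega$. Theorem 2 gives

$$|\tilde p(y)|\le p_*+C\kappa^{-\alpha}\mathcal M_\rho(y),\qquad y\in\overline\Omega\cap B_{4L\rho}(x_0). \tag{11}$$

For $x\in\overline\Omega\cap B_{4(L-1)\rho}(x_0)$, let $\mathcal M^*$ be the maximum of $\mathcal M_\rho$ on $\overline\Omega\cap B_{4\rho}(x)$. Apply (7) with radius $4\rho$ and a fixed $\psi\ge0$ that equals $1$ on $B_{1/4}(0)$. By covering and (11),

$$\mathcal E\le C\rho^{d/2-1}\mathcal M^*,\qquad\mathcal P\le C\rho^{d/2}(p_*+\kappa^{-\alpha}\mathcal M^*).$$

Moreover $|\int\tilde p\,\mathbf u\cdot\nabla\phi|\le C\rho^{-1}\mathcal P\mathcal E$. Therefore

$$\mathcal M_\rho(x)^2\le C\mathcal M^*(p_*+\kappa^{-\alpha}\mathcal M^*).$$

For large $\kappa$, this implies $\mathcal M_\rho(x)\le\frac12\mathcal M^*+Cp_*$. After $L$ iterations,

$$\mathcal M_\rho(x_0)\lesssim p_*+2^{-L}\max_{\Lambda_R(z)}|w| .$$

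By (11), (5) and inverse estimates, the same bound holds for the nodal values at $x_0$. Finally, $p_*$ is bounded by the first term of (2). ∎

## 4. A Screening-Induced Direct Solver

### 4.1. Families, windows and descriptions

A *family* $\mathcal F$ consists of a labelled admissible mesh, a continuous piecewise affine displacement $\xi_s$, and a load vector $F(s)$. We require the following.

- Both $\xi_s$ and $F(s)$ are holomorphic in $s\in\mathbb C^\nu$ for $|s|\le4$, and real for real $s$.
- We have $\xi_0=0$ and $|\nabla\xi_s|\le c_0$, with $c_0$ as in Lemma 7 below.
- The pressure entries of $F(s)$ vanish, and $|F(s)|\le C_1$.
- For real $|s|\le1$, the displaced mesh is admissible with the same labels.

Let $\mathcal A(s)$ be the Stokes matrix of the displaced mesh. All families share the values of $m,h,C_1,\nu$, and constants may now depend on $\nu$.

Put $R_k=2^k\ell$. Fix $k_*\ge1$ such that $R_{k_*}\asymp m$ exceeds the diameter of every label set, and let $\tau=1/(4k_*)$. A *window* of level $k$ is a pair $(\mathcal F,z)$. It *matches* $(\mathcal F',z')$ with shift $t\in\mathbb R^\nu$ if $|t|\le\tau$ and

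$$\mathcal A_{z+y,\,z+y'}(s)=\mathcal A'_{z'+y,\,z'+y'}(s+t),\qquad F(z+y;s)=F'(z'+y;s+t)$$

for all $y,y'\in\Lambda_{10R_k}(0)$ and $|s|\le1$.

A *description* of a family $\mathcal F_*$ consists of finite sets $\mathcal D_k$ of level-$k$ windows, for $0\le k\le k_*$, together with pointers.

- The top set is $\mathcal D_{k_*}=\{(\mathcal F_*,z_*)\}$, where $z_*$ is the label of some unknown.
- For each $(\mathcal F,z)\in\mathcal D_{k+1}$ and each of the $9^d$ points $z_j\in z+2R_k\{-4,\dots,4\}^d$, a pointer is given. It specifies a point $z_j'\in\Lambda_{R_k}(z_j)$, a member of $\mathcal D_k$ matched by $(\mathcal F,z_j')$, and the shift.
- Each matrix and load entry in a level-zero window can be evaluated in $O(1)$ operations.

The *size* of the description is $D=\sum_k\#\mathcal D_k$.

**Theorem 6.** *Let $L$ be as in Theorem 1, and let $N=h^{-d}L^{d+\nu}$. Given a description of $\mathcal F_*$ of size $D$, one can build in $CDN^3\log m$ operations a representation of a vector within $\eta$ of a solution of $\mathcal A(0)w=F(0)$. Each entry can be evaluated in $CN^2\log m$ operations.*

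### 4.2. Holomorphic dependence on the geometry

**Lemma 7.** *If $c_0=c_0(d,C_1)$ is small enough, then $\mathcal A(s)w=F(s)$ has a solution that is holomorphic for $|s|\le4$ and satisfies $|w(s)|\lesssim1$.*

*Proof.* Pull the forms back to the undisplaced mesh, and put $J_s=I+\nabla\xi_s$. The viscous form is holomorphic in $s$ and changes by $O(c_0)$ in norm. The divergence form becomes

$$b_s(\mathbf v,q)=-\int q\,\nabla\mathbf v:\operatorname{cof}J_s .$$

We have $\int\nabla(\tilde q\mathbf v):\operatorname{cof}J_s=0$. For real $s$ this is the divergence theorem on the displaced domain, and it extends to complex $s$ by holomorphy. Hence

$$(b_s-b_0)(\mathbf v,q)=\int\big(\mathbf v\otimes\nabla\tilde q-(q-\tilde q)\nabla\mathbf v\big):(\operatorname{cof}J_s-I).$$

By (P2), this is at most $Cc_0\|\nabla\mathbf v\|_{L^2}\|q\|_+$. Lemma 4 and a Neumann series finish the proof, with the pressure normalized at one node. ∎

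The choice of pressure norm matters here. The same perturbation argument in $L^2$ would require $c_0$ of order $1/m$.

### 4.3. Local models

A *state* on a box $\Lambda=\Lambda_R(z)$ is a pair $X=(w,g)$. Here $g\in\mathbb R$, and the entries $w(y;s)$, $y\in\Lambda$, are polynomials of degree at most $L$ in each component of $s$. For a cube $I\subset[-1,1]^\nu$, set

$$\|X\|_{\Lambda,I}=|g|+\max_{\Lambda\times I}|w|,$$

$$[X]_{\Lambda,I}=\|X\|_{\Lambda,I}+2^L\max_{\Lambda_{R-\ell}(z)\times I}|\mathcal A(s)w-gF(s)| .$$

Thus a state with moderate $[X]$ is an almost exact local solution. We use the parameter cubes

$$I_k=[-\tfrac12+k\tau,\tfrac12-k\tau]^\nu,\qquad I_k^*=[-\tfrac12-k\tau,\tfrac12+k\tau]^\nu .$$

A *model* of quality $\Gamma$ for a level-$k$ window $(\mathcal F,z)$ is a linear map $\Phi$ from a Euclidean space of dimension at most $CN$ to states on $\Lambda=\Lambda_{4R_k}(z)$, with two properties.

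- **(M1)** $[\Phi\mathbf c]_{\Lambda,I_k}\le|\mathbf c|_2$ for every $\mathbf c$.
- **(M2)** For every state $X$ on $\Lambda^*=\Lambda_{10R_k}(z)$, some $\mathbf c$ satisfies
$$|\mathbf c|_2+2^L\|X-\Phi\mathbf c\|_{\Lambda,I_k}\le\Gamma\,[X]_{\Lambda^*,I_k^*}.$$

A model produces only approximate solutions, and it reproduces each approximate solution on a smaller box.

**Level zero.** The space of all states on $\Lambda_{4\ell}(z)$ has dimension at most $CN$. Replace $\mathcal A(s)$ and $F(s)$ by their tensor Chebyshev interpolants of degree $L$ on $I_0$. By Cauchy's estimates and the polynomial bound on the Lebesgue constant, the errors are $\lesssim4^{-L}$. The residual is now a polynomial of degree at most $2L$ in each variable.

Consider the Euclidean norm of $g$ and of the values of $w$ and $2^L$ times this residual on a Chebyshev grid of degree $2L$. It is equivalent to $[X]$ in the sense of $\lesssim$. An orthonormal basis for it, suitably scaled, gives a model of quality $\Gamma_0\lesssim1$ in $O(N^3)$ operations.

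### 4.4. Gluing and compression

**Lemma 8.** *Models of quality $\Gamma_k$ for $\mathcal D_k$ yield models of quality $\Gamma_{k+1}\lesssim\Gamma_k$ for $\mathcal D_{k+1}$.*

*Proof.* Fix $(\mathcal F,z)\in\mathcal D_{k+1}$, and write $R=R_k$ and $I=I_{k+1}$. For a set of labels $\Lambda$, let $S_\Lambda X$ list $g$ and the values $w(y;s)$, where $y\in Z_R\cap\Lambda$ and $s$ runs over the Chebyshev grid of degree $L$ in $I$. Polynomial interpolation and Theorem 3, applied at each $s\in I$, give

$$|g|+\max_{s\in I}|w(y;s)|\lesssim|S_{\Lambda_R(y)}X|_2+2^{-L}[X]_{\Lambda_R(y),I}. \tag{12}$$

*Transfer.* Translate the model named by the $j$-th pointer to $z_j'$ and substitute $s+t$ for its parameter. Restrict it to $\Lambda^j=\Lambda_{3R}(z_j)\subset\Lambda_{4R}(z_j')$, and call the result $\Phi_j$. The substitution preserves degrees, and

$$I_{k+1}+t\subset I_k,\qquad I_k^*-t\subset I_{k+1}^*,\qquad\Lambda_{10R}(z_j')\subset\Lambda_{20R}(z).$$

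Hence $[\Phi_j\mathbf c]_{\Lambda^j,I}\le|\mathbf c|_2$. Also, if $[X]_{\Lambda_{20R}(z),I^*_{k+1}}\le1$, there are vectors $\mathbf c_j$ with

$$|\mathbf c_j|_2+2^L\|X-\Phi_j\mathbf c_j\|_{\Lambda^j,I}\le\Gamma_k . \tag{13}$$

*Gluing.* On tuples $\mathbf b=(\mathbf c_j)_j$, define the Hilbert norm

$$|\mathbf b|_*^2=\sum_j|\mathbf c_j|_2^2+4^L\sum_{i,j}\big|S_{\Lambda^i\cap\Lambda^j}(\Phi_i\mathbf c_i-\Phi_j\mathbf c_j)\big|_2^2 .$$

The boxes $\Lambda_R(z_j)$ cover $\Lambda_{9R}(z)$. Let $j(y)$ be the first index whose box contains $y$. Define the state $\Psi\mathbf b$ on $\Lambda_{9R}(z)$ by taking its entries at $y$ from $\Phi_{j(y)}\mathbf c_{j(y)}$ and its scalar $g$ from $\Phi_1\mathbf c_1$.

Let $y\in\Lambda_{9R-\ell}(z)$ and $|y'-y|\le\ell$, and put $j=j(y)$ and $i=j(y')$. Then $\Lambda_R(y')\subset\Lambda^i\cap\Lambda^j$. By (12), the states $\Phi_i\mathbf c_i$ and $\Phi_j\mathbf c_j$ differ at $y'$ by $\lesssim2^{-L}|\mathbf b|_*$. All their scalars $g$ differ by at most $2^{-L}|\mathbf b|_*$. So the residuals of $\Psi\mathbf b$ and $\Phi_j\mathbf c_j$ at $y$ differ by $\lesssim2^{-L}|\mathbf b|_*$. This proves

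$$[\Psi\mathbf b]_{\Lambda_{9R}(z),I}\lesssim|\mathbf b|_* . \tag{14}$$

For the tuple in (13), the triangle inequality gives

$$|\mathbf b|_*+2^L\|X-\Psi\mathbf b\|_{\Lambda_{9R}(z),I}\lesssim\Gamma_k . \tag{15}$$

*Compression.* Let $\mathcal K$ be the kernel of $S_{\Lambda_{9R}(z)}\Psi$. Let the columns of $W$ be an orthonormal basis of $\mathcal K^\perp$, where orthogonality refers to $|\cdot|_*$. The number of columns is at most the number of samples. It is therefore at most $CN$, with $C$ independent of $k$.

Write $\mathbf b=W\mathbf c+\mathbf b^0$ with $\mathbf b^0\in\mathcal K$. Both $|\mathbf c|_2$ and $|\mathbf b^0|_*$ are at most $|\mathbf b|_*$. All samples of $\Psi\mathbf b^0$ vanish, so (12) and (14) give

$$\|\Psi\mathbf b-\Psi W\mathbf c\|_{\Lambda_{8R}(z),I}\lesssim2^{-L}|\mathbf b|_* . \tag{16}$$

Let $M=(mL/h)^C$ be the factor implicit in (14). Define $\Phi=M^{-1}\Psi W$ on $\Lambda_{8R}(z)=\Lambda_{4R_{k+1}}(z)$. Then (14) gives (M1), and (15) and (16) give (M2). ∎

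### 4.5. Accuracy and operation count

*Proof of Theorem 6.* Build the models level by level. The top model $\Phi$ has quality $\Gamma\le(mL/h)^{C\log m}$ and covers all labels.

Truncate the Taylor series of the solution in Lemma 7 at degree $L$ in each variable. The error on $|s|\le1$ is $\lesssim4^{-L}$. With $g=1$, this gives a state with $[X]\lesssim1$. Write $g(\mathbf c)$ for the scalar part of $\Phi\mathbf c$. By (M2), the minimizer of

$$|\mathbf c|_2^2+4^L|g(\mathbf c)-1|^2$$

satisfies $|\mathbf c|_2+2^L|g(\mathbf c)-1|\lesssim\Gamma$.

Let $\hat w$ be the value of $\Phi\mathbf c$ at $s=0$. By (M1), $|\mathcal A(0)\hat w-F(0)|\lesssim2^{-L}\Gamma$. The pressure entries of this residual sum to zero. Lemma 4 therefore gives an exact solution $w$ with

$$|\hat w-w|\le2^{-L}(mL/h)^{C\log m}.$$

Since $C\log m\log L\le L/4+C'\log^2m$, the right side is at most $\eta$ when $C_*$ is large.

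It remains to count operations. Each model above level zero is stored through its matrix $W$, its pointers and the row representing $g$. To find the row representing $\mathbf c\mapsto w(y;s)$ for one unknown, follow the pointer $j(y)$, update $(y,s)$, and repeat. This is a single path to level zero. The row is thus a product of at most $k_*+1$ matrices of order $O(N)$ applied to a vector, and it costs $O(N^2\log m)$. This is the query bound.

Lemma 8 needs $O(N)$ such rows, followed by dense linear algebra of order $O(N)$. Each of the $D$ windows therefore costs $O(N^3\log m)$. ∎

## 5. Application to Incommensurate Pillar Arrays

### 5.1. The family attached to a device

Take a device from Section 2.1. Freeze all decisions made in its construction: which cells are active, which vertices are snapped, and which edges are cut. For $s=(s_0,s')\in\mathbb C^{1+n}$, repeat the construction with

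$$\lambda_e+\sigma s_0\ \text{ in place of each }\lambda_e,\qquad\omega_0+\sigma s'\ \text{ in place of }\omega_0 ,$$

where $\sigma>0$ is a small constant. Every node descends from a vertex, edge or triangle of the periodic mesh, and from a layer if $d=3$. We label and order the unknowns by this ancestry, in a translation-invariant way.

**Lemma 9.** *For small $\sigma$ and $m\ge C$, this defines a family with $\nu=n+1$ and uniform constants.*

*Proof.* The wall vertices are rational functions of $\sigma s_0$ whose denominators stay away from zero. The other vertices are holomorphic in $\sigma s'$ by (G3). The displacement is affine on the simplices of the first barycentric subdivision, whose inradii are at least $c$. Hence $|\xi_s|+|\nabla\xi_s|\le C\sigma$. For small $\sigma$, shape regularity persists, and (G3) makes the load holomorphic and bounded.

For (P1), either $B_{1/2}(x)$ meets no pillar, or $B_1(x)$ contains in cross-section the fluid collar $Ez+\Xi_\omega(T'\setminus T)$ of one. Property (P2) is Poincaré's inequality, since $\mathbf v$ vanishes on a pillar at bounded distance from $x$.

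For (P3) we use Tartar's restriction argument [24]. Let $\varphi$ be $q$ minus its mean on $\Omega_m\cap B_3(x)$, extended by zero. Bogovskii's theorem [25, Theorem III.3.1] gives $\mathbf v\in H_0^1(\Omega\cap\operatorname{int}B_3(x))^d$ with $\nabla\cdot\mathbf v=\varphi$ and $\|\mathbf v\|_{H^1}\le C\|\varphi\|_{L^2}$.

For each pillar meeting $B_3(x)$, let $\chi$ be a Lipschitz cutoff that equals $1$ on the pillar and $0$ outside $Ez+T'$. For $d=3$, extrude the collar over the height of $\Omega\cap B_3(x)$. Since $\varphi=0$ on the pillar, $\nabla\cdot(\chi\mathbf v)$ has mean zero on the collar. The collars are connected and uniformly Lipschitz. So there is a field $\mathbf v'$ in $H_0^1$ of the collar, with this divergence and with norm at most $C\|\varphi\|_{L^2}$.

Subtract $\chi\mathbf v-\mathbf v'$ from $\mathbf v$ for each such pillar. The result lies in $H_0^1(\Omega_m)^d$ and has divergence $\varphi$.

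Finally, apply the Fortin operator of Diening, Storn and Tscherpel [26, Propositions 2.4 and 2.5]. If every simplex has an interior vertex, it maps $H_0^1$ to $V_h$ and preserves divergences tested against $Q_h$. Its gradient on a simplex is bounded by the input gradient on two surrounding layers of simplices, with a constant depending only on $d$ and shape regularity. Normalizing the resulting field gives (P3). ∎

### 5.2. Euclid's algorithm along a wall

We need the following classical routine. Braces denote fractional parts.

**Lemma 10.** *For real $a,b$, a minimizer of $\{a+ib\}$ over the integers $0\le i\le K$ can be found in $O(\log(K+2))$ operations.*

*Proof.* Reduce modulo one and reverse the order of the indices if necessary, so that $0\le a<1$ and $0\le b\le1/2$. The case $b=0$ is trivial. Otherwise the minimum occurs at $i=0$ or just after $a+ib$ reaches an integer $j$. The latter indices are $i_j=\lceil(j-a)/b\rceil$ for $1\le j\le\lfloor a+Kb\rfloor$, and

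$$\{a+i_jb\}=b\,\{(a-j)/b\}.$$

This is a problem of the same form with at most half as many terms. We recurse only if at least two terms remain. In that case $1/b<K$, so no large integer parts arise. ∎

**Proposition 11.** *The family of any device in Section 2.1 has a description of size $O(\log^{n+2}m)$. It can be constructed in $O(\log^{n+4}m)$ operations.*

*Proof.* Consider first $d=2$. Near side $e$ and away from the other sides, every decision in the mesh construction is a test

$$\lambda_e(Ey)>\gamma,\qquad y\in\mathbb Z^2,\quad\gamma\in\mathcal C_e . \tag{17}$$

Here $\mathcal C_e$ is a set of $O(1)$ bounded thresholds, determined by $\beta_e$ and the vertices of the reference cell.

Write $\lambda_e(Ey)=a_0+a_1y_1+a_2y_2$. Exchanging the coordinates if necessary, assume $|a_2|\ge|a_1|$, so that $|a_2|\ge c$. Enlarge $\mathcal C_e$ by the points of $\sigma\tau\mathbb Z\cap[0,|a_2|]$. It now has $O(\log m)$ elements.

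*Reference devices.* Fix a grid in $\mathbb T^n$ with spacing at most $\sigma\tau$ and $O(\log^nm)$ points. For each grid point $\omega$, introduce the following devices, all with phase offset $\omega$.

- One has its container translated so that its centroid is the origin.
- For each $e$ and $\gamma\in\mathcal C_e$, one has its container translated so that $\lambda_e(0)=\gamma$ and the origin projects onto the midpoint of side $e$.

Together with the given device, these make $O(\log^{n+1}m)$ families. For $k<k_*$, let $\mathcal D_k$ contain their windows whose centres lie in $R_k\mathbb Z^2$, within $C_4R_k$ of the origin or of a container vertex. Add one window with no unknowns. The constant $C_4$ is chosen last. The total size is as claimed.

*Pointers.* Take any of these families, any $z\in\mathbb Z^2$, and $R=R_k$. It suffices to find a copy of the larger box $\Lambda_{11R}(z)$, with shift $|t|\le\tau$, centred within $CR$ of the origin or of a vertex. Rounding the centre of the copy to $R\mathbb Z^2$ then determines $z'$ and the pointer.

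Choose $\rho=CR$ such that the blocks in $\Lambda_{11R}(z)$ depend only on the cells in $\Lambda_\rho(z)$. If $\lambda_e(Ez)<-C\rho$ for some $e$, the box has no unknowns. If $Ez$ is within $C_3R$ of a vertex, the box is its own copy.

For $C_3$ large, the remaining cases have $R\le cm$, with $c$ as small as we wish, and at most one side satisfies $\lambda_e(Ez)\le C\rho$. If no side does, translate $z$ to the origin of a centred reference device. Choose its offset $\omega$ and a shift $|t'|\le\tau$ such that $\omega+\sigma t'\equiv\omega_0+\Theta Ez$. Then $t=(0,t')$ gives a copy.

Suppose that exactly one side $e$ is near. Define

$$\vartheta=\min\big\{\gamma-\lambda_e(Ey):\ \gamma\in\mathcal C_e,\ y\in\mathbb Z^2,\ |y_1-z_1|\le\rho,\ \lambda_e(Ey)\le\gamma\big\}.$$

For fixed $\gamma$ and $y_1$, the minimum over $y_2$ is

$$|a_2|\,\big\{(\gamma-a_0-a_1y_1)/|a_2|\big\}.$$

Lemma 10 therefore finds a minimizer $(\gamma^*,y^*)$ in $O(\log^2m)$ operations. The added thresholds ensure $0\le\vartheta\le\sigma\tau$. Also $|y^*-z|\le C\rho$, because $|\lambda_e(Ez)|\le C\rho$ and $|a_2|\ge c$.

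By the definition of $\vartheta$, increasing $\lambda_e$ by $\vartheta$ changes none of the tests (17) in $\Lambda_\rho(z)$. Choose a grid point $\omega$ and $|t'|\le\tau$ with $\omega+\sigma t'\equiv\omega_0+\Theta Ey^*$. The reference device indexed by $(e,\gamma^*,\omega)$ has a wall function $\lambda_e'$ that satisfies

$$\lambda_e'(x-Ey^*)=\lambda_e(x)+\vartheta .$$

Its other walls are far from $z-y^*$, since $R\le cm$. Translation by $-y^*$ thus identifies the frozen decisions of the two devices on the window.

Put $t=(-\vartheta/\sigma,t')$. The wall position and all phases of the reference family at $s+t$ then agree with those of the original family at $s$. Hence the meshes and loads agree, and we have the required copy. Each pointer costs $O(\log^2m)$.

For $d=3$, the mesh and load are invariant under vertical shifts by one layer, away from the floor and ceiling. First translate each nonempty box vertically to within $CR$ of one of them, then proceed as above. This multiplies the number of windows by a constant. ∎

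*Proof of Theorem 1.* Apply Theorem 6, with $\nu=n+1$, to the family of Lemma 9 and the description of Proposition 11. ∎

**Remark 1 (Why aligned blocks do not suffice).** Take the geometry of [1] with pitch one, container $(0,m)^2$, $m=4^k$, and row shift $\delta=(\sqrt5-1)/2$. Near the lower wall, cell $(i,j)$ is active exactly when $j+i\delta>(1+\delta)/2$.

Put $R=\sqrt m$. For each integer $1\le a<R$, choose $b\in\mathbb Z$ such that

$$t_a=(1+\delta)/2-R(b+a\delta)\in[0,R).$$

The dyadic $R\times R$ block with corner $(aR,bR)$ has occupancy $(\mathbf 1_{j>t_a})_{0\le j<R}$ in its first column. Since $\operatorname{dist}(q\delta,\mathbb Z)\ge c/q$ for all positive integers $q$, the numbers $t_a$ are $c$-separated. So at least $cR-1$ of these nested indicator vectors are linearly independent.

The occupancy array therefore has at least $c\sqrt m-1$ distinct dyadic blocks. Its quantized tensor train, with digits ordered by scale, has at least that rank. Proposition 11 avoids this bound by using unaligned copies, which Theorem 3 allows us to glue.

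**Remark 2 (Defects).** Suppose that $K$ pillars are given arbitrary shapes from the family $\Xi_\omega(T)$. Let each window containing one of them be its own copy, as near a container vertex. The description then grows by only $O(K\log m)$ windows.

## 6. Conclusion

For uniformly separated pillars on a lattice in a convex polygon or prism, with analytic quasiperiodic shapes and forcing, the discrete no-slip Stokes problem can be solved at polylogarithmic cost in the size of the array. The estimate is uniform over row shifts and frequencies, and the answer is accurate at every node. The pressure norm of [1] enters twice. Its local form makes the pressure behave at large scales like the solution of a scalar elliptic equation. Its global form makes the flow holomorphic in the geometry on a disc of fixed size.

Several questions remain. The constants obtained by compactness are not explicit, the powers of the logarithm have not been optimized, and rounding errors have not been analysed. Inflow conditions, curved containers and the close-packing limit lie outside Theorem 1.
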